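# A Short Proof of the Unification of Revealed Preference and Revealed Rational Inattention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattanayak and Krishnamurthy showed that, for finite data satisfying the No Improving Action Switches condition, the rational inattention test NIAC is a special case of the revealed preference axiom GARP. They also showed that GARP becomes the exact test when expected utility carries a positive multiplier in each decision problem. Their proof imports assignment duality and Afriat's theorem. We give a self-contained proof that imports neither. One longest-path potential serves both tests. For NIAC it gives the information costs. For GARP its exponential gives both the costs and the multipliers, and the verification is the inequality $e^t\ge 1+t$. We also make two informal clauses of the theorem precise. The cost minimization form of the model explains the same datasets when costs are nonsatiated, and the multipliers are minimal in the sense that none of their ratios can be bounded in advance.

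## 1 Introduction

Afriat's theorem [1, 19] characterizes utility maximization on finite data by the Generalized Axiom of Revealed Preference (GARP), and Forges and Minelli [7] extended it to nonlinear budgets. For a Bayesian agent who pays for information, Caplin and Dean [4] obtained a characterization by two conditions: No Improving Action Switches (NIAS) and No Improving Attention Cycles (NIAC). Pattanayak and Krishnamurthy [13, Theorem 4 and Corollary 1] connected the two theories as follows.

**Theorem (Unification, informal).** *Consider a finite dataset that satisfies NIAS.*

*(S1) Treat action selection policies as bundles, ordered by informativeness. Then GARP is equivalent to the Afriat inequalities, and NIAC is equivalent to the same inequalities with every multiplier equal to one.*

*(S2) GARP holds exactly when the data can be generated by an agent who maximizes a problem-dependent positive multiple of expected utility, minus an information cost.*

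The difficulty lies in passing from a condition on cycles to a solution of the inequalities. In [13] this is done twice, by citing a different theorem each time. *Our key observation is that the construction needed for NIAC also settles GARP, after exponentiation.*

Let $d_{kj}$ be the gain, in decision problem $k$, from using the information revealed in problem $j$. We need costs $c_k$ and multipliers $\lambda_k>0$ with $c_j\ge c_k+\lambda_kd_{kj}$. If we insist that $\lambda_k=c_k/\varepsilon$ with $c_k>0$, the requirement becomes

$$c_j\ \ge\ c_k\,(1+d_{kj}/\varepsilon).$$

For small $\varepsilon$, every inequality with $d_{kj}<0$ holds automatically, because its right side is not positive. The others hold for $c=e^{v/\varepsilon}$, provided that $v_j\ge v_k+d_{kj}$ whenever $d_{kj}\ge0$. This is the NIAC system with the negative entries deleted, and GARP is exactly its cycle condition.

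### Related Work

The theorem is due to [13]. The longest-path potential goes back at least to Rockafellar [16] and Rochet [15]. The envelope that extends costs beyond the data is Afriat's [1], in the form used in [13]. The treatment of unobserved attention by garbling follows Blackwell [3] and Caplin and Dean [4]. Our contribution is the exponential reduction above, which we have not found in earlier proofs of Afriat's theorem. Sec. 4 discusses its closest relatives.

### Terminology

A *walk* in a set $E$ of ordered pairs is a sequence of indices whose consecutive pairs, its *edges*, lie in $E$. Its *weight* is the sum of $d_{kj}$ over its edges $(k,j)$. A single index is a walk of weight zero. A *cycle* is a closed walk with no other repeated index. Stochastic matrices are row-stochastic.

### Outline of Results

- *Background.* Sec. 2 defines the tests and the decision models.
- *Unification.* Sec. 3 states the theorem and the two lemmas behind it.
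- *Comparison.* Sec. 4 relates the proof to existing ones.
- *Examples.* Sec. 5 shows that the multipliers and the nonsatiation hypothesis are needed.
- *Proofs.* The appendices contain the proofs, which rely on no cited result.

## 2 Background

### 2.1 Revealed preference (known utilities, unknown cost)

At each time $k=1,\dots,K$, an agent with known utility $u_k$ chooses a bundle $\beta_k$. The analyst asks whether $\beta_k$ minimizes a common unknown cost subject to $u_k(\beta)\ge u_k(\beta_k)$. Put

$$d_{kj}=u_k(\beta_j)-u_k(\beta_k),\qquad E_+=\{(k,j):d_{kj}\ge0\}. \tag{1}$$

**GARP** requires $d_{jk}\le0$ whenever there is a walk in $E_+$ from $k$ to $j$. (The display in [13, Theorem 2] reverses this inequality by a misprint. The direction here is the one used in the proofs there.)

The **Afriat inequalities** are

$$c_j\ \ge\ c_k+\lambda_k d_{kj}\qquad\text{for all }k,j. \tag{2}$$

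A *solution* of (2) consists of real numbers $c_k$ and strictly positive numbers $\lambda_k$. Adding a common constant makes the $c_k$ positive as well.

### 2.2 Revealed rational inattention

Fix a finite set of states $\mathcal X$, a finite set of actions $\mathcal A$ and a prior $\pi_0$. For each decision problem $k=1,\dots,K$, the dataset contains a utility $U_k:\mathcal X\times\mathcal A\to\mathbb R$ and an *action selection policy* $p_k(a|x)$. The expected utility realized by a policy $p$ is

$$V_k(p)=\sum_{x,a}\pi_0(x)\,p(a|x)\,U_k(x,a).$$

An *attention strategy* with finite signal set $\mathcal Y$ is a stochastic $\mathcal X\times\mathcal Y$ matrix $\alpha$. A *conditional action policy* is a stochastic $\mathcal Y\times\mathcal A$ matrix $\eta$. Choosing a best action after each signal yields

$$J_k(\alpha)=\sum_{y}\max_{a}\sum_x\pi_0(x)\,\alpha(y|x)\,U_k(x,a)=\max_\eta V_k(\alpha\eta). \tag{3}$$

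An action selection policy is itself an attention strategy, with $\mathcal Y=\mathcal A$. Thus (3) covers both the expected utility $J_{\pi_0}(\alpha,U_k)$ and the surrogate expected utility $G(p,U_k)$ of [13]. The three conditions on the dataset are as follows.

- **NIAS:** $\sum_x\pi_0(x)p_k(a|x)\,(U_k(x,a)-U_k(x,b))\ge0$ for all $k,a,b$. By (3), this is equivalent to $J_k(p_k)=V_k(p_k)$ for all $k$.
- **NIAC:** for all distinct $i_1,\dots,i_M$, with $i_{M+1}=i_1$,
$$\sum_{m=1}^M\big(V_{i_m}(p_{i_m})-J_{i_m}(p_{i_{m+1}})\big)\ge0. \tag{4}$$
- **GARRI** (Generalized Axiom of Revealed Rational Inattention [13]): if $J_{i_m}(p_{i_{m+1}})\ge J_{i_m}(p_{i_m})$ at every step of a sequence $k=i_0,\dots,i_L=j$, then $J_j(p_k)\le J_j(p_j)$.

A strategy $\alpha$ *Blackwell dominates* $\alpha'$ if $\alpha'=\alpha Q$ for some stochastic matrix $Q$. A function of strategies is *Blackwell monotone* if its value at $\alpha Q$ never exceeds its value at $\alpha$. A strategy is *uninformative* if its rows are equal. Every strategy dominates every uninformative one: let each row of $Q$ be that common row.

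### 2.3 Decision models with unobserved attention

The analyst does not see the agent's signals. An *explanation* of the dataset is a finite signal set $\mathcal Y$ together with pairs $(\alpha_k,\eta_k)$ such that

$$p_k=\alpha_k\eta_k,\qquad V_k(\alpha_k\eta_k)=J_k(\alpha_k)\qquad\text{for all }k. \tag{5}$$

The first equation matches the data. The second says that the agent acts optimally after every signal of positive probability.

A *cost* $C$ is any real function of the attention strategies on $\mathcal Y$. The two models of attention in [13] require, for every $k$,

$$\alpha_k\in\operatorname*{argmax}_\alpha\ \lambda_kJ_k(\alpha)-C(\alpha), \tag{6}$$

$$\alpha_k\in\operatorname*{argmin}_\alpha\ \{C(\alpha):J_k(\alpha)\ge J_k^*\}, \tag{7}$$

respectively. The model of Caplin and Dean is (6) with every $\lambda_k=1$.

As in Afriat's theorem, the constrained problem (7) needs a hypothesis that excludes a constant objective. Call $C$ *nonsatiated* if, whenever $J_k(\alpha)>J_k(p_k)$ for some $k$, every neighborhood of $\alpha$ contains a strictly cheaper strategy.

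## 3 Main Result. One Potential for NIAC and GARP

The variable map of [13] is the following.

| Revealed preference | Revealed rational inattention |
|---|---|
| Time $k$ | Decision problem $k$ |
| Bundle $\beta_k$ | Policy $p_k$ |
| Utility $u_k$ | Expected utility $J_k$ |
| Utility bound $u_k(\beta_k)$ | $J_k(p_k)$ |
| Cost of a bundle | Information cost $C$ |
| Coordinatewise order | Blackwell order |

Under this map, the matrix in (1) and (2) is

$$d_{kj}=J_k(p_j)-J_k(p_k). \tag{8}$$

**Theorem 1 (Unification).** *Consider a finite dataset as in Sec. 2.2, with $d$ given by (8).*

**(1)** *Suppose NIAS holds. Under the variable map, GARP is GARRI, and it holds if and only if (2) has a solution. NIAC holds if and only if (2) has a solution with every $\lambda_k=1$. In particular, NIAC implies GARP.*

**(2)** *The following are equivalent.*

- *(a) Some explanation satisfies (6), for some cost and some multipliers $\lambda_k>0$.*
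- *(b) Some explanation satisfies (7), for some nonsatiated cost and some bounds $J_k^*$.*
- *(c) NIAS and GARRI hold.*
- *(d) NIAS holds and the inequalities (2) have a solution.*

*Under NIAS, the multiplier vectors possible in (a) are exactly those possible in (d). For any solution $(c,\lambda)$ in (d), the cost*

$$\widehat C(\alpha)=\max_k\big\{c_k+\lambda_k\,(J_k(\alpha)-J_k(p_k))\big\} \tag{9}$$

*serves in both (a) and (b), with $J_k^*=J_k(p_k)$. It is continuous, convex and Blackwell monotone. After subtraction of a constant, it is nonnegative and vanishes on uninformative strategies.*

**(3)** *The multipliers cannot be bounded relative to one another. For every $K\ge2$ and $T>1$, there is a dataset with two states and two actions that satisfies NIAS and GARRI, violates NIAC, and forces $\lambda_{k+1}\ge T\lambda_k$ in (a) for all $k<K$.*

The proof is in Appendix C. It rests on Lemmas 1 and 2 below.

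### 3.1 Discussion of Theorem 1

1. *Scope.* Statement (1) is [13, Theorem 4(1)]. Statement (2) gives the characterization in [13, Theorem 4(2) and Corollary 1], including weak monotonicity, mixture feasibility (convexity) and normalization of the reconstructed cost. Nothing is assumed about the cost in (a), and by (9) it makes no difference to require Blackwell monotonicity. Taking every $\lambda_k=1$ recovers the theorem of Caplin and Dean in this setting.

2. *The two forms of the model.* In [13], problems (6) and (7) are called equivalent. Theorem 1 shows that they explain the same datasets. Nonsatiation is the property that the proof in [13] draws from monotonicity when it selects a strictly cheaper nearby policy. Every cost that increases strictly with the Blackwell order has this property (see the remark in Appendix B). Sec. 5 shows that weak monotonicity cannot replace it, and that (6) and (7) need not agree for a fixed cost.

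3. *Minimality.* In [13], the multipliers are described as the "minimum" modification of the Caplin–Dean model, without a formal definition. We prove the following precise version. Nothing beyond the multipliers is needed: by statement (2), any model characterized by NIAS and GARRI explains the same datasets as (6). Moreover, no multiplier can be tied to another: by statement (3) and relabeling, fixing an upper bound on even one ratio $\lambda_j/\lambda_k$, $j\ne k$, excludes a dataset that passes both tests.

### 3.2 From cycles to the Afriat inequalities

The first lemma contains all the combinatorics. Its statement is classical; the simplification is in the proof of part (ii).

**Lemma 1.** *Let $d$ be any real $K\times K$ matrix with zero diagonal.*

*(i) No cycle has positive weight if and only if (2) has a solution with every $\lambda_k=1$.*

*(ii) GARP holds if and only if (2) has a solution.*

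The proof is in Appendix A. It applies the same potential to the set of all pairs for (i), and to $E_+$ for (ii).

### 3.3 The Blackwell order and unobserved attention

The second lemma passes from the unobserved strategies to the observed matrix (8).

**Lemma 2.** *Each $J_k$ is Blackwell monotone, and is continuous and convex on the strategies with a given signal set. If the dataset has an explanation, then NIAS holds and*

$$J_k(\alpha_j)-J_k(\alpha_k)\ \ge\ d_{kj}\qquad\text{for all }k,j. \tag{10}$$

The proof is in Appendix B.

## 4 Related Works

*The original proof.* In [13], Lemma 1(i) is obtained from duality for a linear assignment problem, following [4]. Lemma 1(ii) is quoted from [7, 8]. Replacing the duality argument by longest paths is standard. The substantial remaining input is Lemma 1(ii), the hard step of Afriat's theorem, so the relevant comparison is with proofs of that step.

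*Inductive and recursive proofs.* Varian [19] constructs a solution by an algorithm. Fostel, Scarf and Todd [8] give one proof by induction and another by linear programming. Polisson and Renou [14] give a proof that stresses the freedom to choose a utility representation, a freedom we also exploit.

The shortest earlier proof known to us is that of Dziewulski, Lanier and Quah [6, Sec. 2.1]. It sorts the observations by height in the strict part of the revealed preference relation. It then defines levels and multipliers by two interleaved recursions, and checks three cases. Appendix A needs no sorting, no recursion and no separate treatment of ties. Given the potential, which NIAC requires in any case, it consists of one formula and two one-line checks.

*Graph and separation proofs.* The link between GARP and signed cycles is developed by Teo and Vohra [18], Fujishige and Yang [9] and Shiozawa [17]. Viewing GARP as a cycle condition on $E_+$ is familiar from this literature, as is the use of multipliers of widely separated sizes. Geanakoplos [10] uses the minimax theorem, while Beggs [2] and He and Hu [11] use a separating hyperplane.

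The usual graph argument first finds multipliers that remove the offending cycles, and then computes a potential. We compute the potential first and read the multipliers from it. He and Hu [11, Corollary 1] also characterize GARP by a potential without multipliers, for a matrix standardized by sign. That is close to our first step, but their solution of the original inequalities comes from separation.

*Homothetic preferences.* Multipliers proportional to levels, with a logarithmic change of variables, are standard in the test for homothetic utility [20, 12]. There they correspond to an axiom stronger than GARP. Gaining convexity by composing with a steep exponential is also an old device. The point here is that, once the constant of proportionality $1/\varepsilon$ is free, proportional multipliers suffice for every finite dataset that satisfies GARP.

*Nonseparable costs.* Chambers, Liu and Rehbeck [5] characterize a more general model of information acquisition by a different GARP-type axiom. We do not use that result.

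## 5 Examples. Why the Multipliers and Nonsatiation Are Needed

*Unbounded multiplier ratios.* Let $\mathcal X=\mathcal A=\{0,1\}$ with a uniform prior, and fix $T>1$ and $\frac12<q_1<\dots<q_K<1$. Let $U_k(x,a)=T^{-k}\mathbf 1\{a=x\}$, and let $p_k$ choose $a=x$ with probability $q_k$ in each state.

By (3), $J_k(p_j)=T^{-k}q_j$. Hence NIAS holds and $d_{kj}=T^{-k}(q_j-q_k)$. A walk in $E_+$ from $k$ to $j$ forces $k\le j$, and then $d_{jk}\le0$. So GARRI holds.

Adding the inequalities (2) for $(k,k+1)$ and $(k+1,k)$ gives

$$0\ \ge\ T^{-k-1}(q_{k+1}-q_k)\,(T\lambda_k-\lambda_{k+1}).$$

Thus every solution of (2) has $\lambda_{k+1}\ge T\lambda_k$.

*Weak monotonicity does not suffice in (b).* Let the state be two independent fair bits $(x_1,x_2)$, and let the action be a pair of bits $(a_1,a_2)$. Put $U_k=\mathbf 1\{a_k=x_k\}$ for $k=1,2$. The agent plays $(0,x_2)$ in problem 1 and $(x_1,0)$ in problem 2.

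NIAS holds, but $d_{12}=d_{21}=\frac12$, so GARRI fails. Nevertheless, $\alpha_k=p_k$ solves (7) for the Blackwell monotone cost $C=0$ and the bounds $J_k^*=\frac12$.

*The two models can differ for a fixed cost.* Take one problem with two states, two actions, two signals, a uniform prior and $U_1=\mathbf 1\{a=x\}$. Then $J_1$ ranges over $[\frac12,1]$. Let $C=\sqrt{J_1-1/2}$.

A strategy with $J_1=\frac34$ solves (7) with bound $\frac34$. It solves (6) for no $\lambda_1$, because the objective is strictly convex in $J_1$ and so is maximized only at an endpoint.

## 6 Conclusion and Future Work

Under NIAS, NIAC forbids cycles of positive weight among all pairs of decision problems, while GARP forbids them among the pairs with nonnegative gain. One potential therefore serves both tests, and an exponential supplies the multipliers. These multipliers can be much more spread out than the data require, so the formula is better suited to proofs than to estimation. The smallest feasible ratio $\max_k\lambda_k/\min_k\lambda_k$ equals one exactly when NIAC holds, and may be worth studying as a measure of fit.

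## A Proof of Lemma 1

**The potential.** Let $E$ be a set of pairs that contains no cycle of positive weight. Let $v_j$ be the largest weight of a walk in $E$ ending at $j$. This maximum exists: deleting a cycle from a walk does not lower its weight, and only finitely many walks have no repeated index. Appending the edge $(k,j)$ to a best walk ending at $k$ gives

$$v_j\ \ge\ v_k+d_{kj}\qquad\text{for all }(k,j)\in E. \tag{11}$$

**Part (i).** If no cycle has positive weight, let $E$ consist of all pairs and take $c=v$. Conversely, sum (2), with every $\lambda_k=1$, around any cycle.

**Part (ii).** Suppose GARP holds. Every edge $(j,k)$ of a cycle in $E_+$ has $d_{jk}\le0$, since the rest of the cycle leads from $k$ to $j$. So (11) is available with $E=E_+$. Choose $\varepsilon>0$ such that every negative entry of $d$ is at most $-\varepsilon$, and set

$$\boxed{\,c_k=e^{v_k/\varepsilon},\qquad \lambda_k=c_k/\varepsilon.\,}$$

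Then $\lambda_k>0$, and (2) holds because

$$c_k+\lambda_kd_{kj}=c_k\Big(1+\frac{d_{kj}}{\varepsilon}\Big)\ \le\
\begin{cases}
c_k\,e^{d_{kj}/\varepsilon}\le c_j & \text{if }d_{kj}\ge0,\text{ by (11)},\\[2pt]
0<c_j & \text{if }d_{kj}<0.
\end{cases}$$

Conversely, any solution of (2) satisfies

$$d_{kj}\ge0\ \Rightarrow\ c_j\ge c_k,\qquad\qquad d_{kj}>0\ \Rightarrow\ c_j>c_k. \tag{12}$$

Property (12) alone implies GARP. Indeed, a walk in $E_+$ from $k$ to $j$ gives $c_j\ge c_k$, which rules out $d_{jk}>0$. ∎

*Remark.* For part (ii) alone, counting can replace the longest walks. Let $r_j$ be the number of indices from which $j$ can be reached in $E_+$. If $d_{kj}\ge0$, every index that reaches $k$ also reaches $j$, so $r_j\ge r_k$. If $d_{kj}>0$, GARP adds that $j$ does not reach $k$, so $r_j\ge r_k+1$. Hence $v_j=r_j\max_{k,l}d_{kl}$ satisfies (11) on $E_+$.

## B Proof of Lemma 2

By (3), $J_k$ is a finite sum of maxima of finitely many linear functions, so it is continuous and convex. A product of stochastic matrices is stochastic, so

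$$J_k(\alpha Q)=\max_\eta V_k\big(\alpha(Q\eta)\big)\le J_k(\alpha).$$

Given an explanation, this inequality and (5) yield $J_k(p_j)\le J_k(\alpha_j)$ for all $k,j$. Taking $\eta=I$ in (3), we also have

$$V_k(p_k)\le J_k(p_k)\le J_k(\alpha_k)=V_k(p_k).$$

Thus NIAS holds and $J_k(\alpha_k)=J_k(p_k)$. Subtracting this equality from $J_k(\alpha_j)\ge J_k(p_j)$ gives (10). ∎

*Remark (used only in Sec. 3.1).* Suppose $C(\alpha)>C(\alpha')$ whenever $\alpha$ dominates $\alpha'$ but not conversely. Then $C$ is nonsatiated. To see this, let $J_k(\alpha)>J_k(p_k)$, and let $\alpha^0=\alpha Q$ be uninformative on the same signal set. For $0<t\le1$, the strategy $\alpha$ dominates

$$\alpha'=(1-t)\alpha+t\alpha^0=\alpha\big((1-t)I+tQ\big).$$

Since $J_k(\alpha^0)\le J_k(p_k)<J_k(\alpha)$, convexity gives $J_k(\alpha')<J_k(\alpha)$. So $\alpha'$ does not dominate $\alpha$, and $C(\alpha')<C(\alpha)$ for arbitrarily small $t$.

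## C Proof of Theorem 1

**Statement (1).** With $d$ as in (8), the definitions of GARP and GARRI coincide. Under NIAS we have $V_k(p_k)=J_k(p_k)$, so (4) says that no cycle has positive weight. Lemma 1 gives both equivalences.

**Statement (2).** Lemma 1(ii) gives (c)⇔(d). By Lemma 2, each of (a) and (b) implies NIAS and (10).

**(a)⇒(d).** Put $c_k=C(\alpha_k)$. Comparing $\alpha_k$ with $\alpha_j$ in (6), and then using (10), gives

$$c_j-c_k\ \ge\ \lambda_k\big(J_k(\alpha_j)-J_k(\alpha_k)\big)\ \ge\ \lambda_kd_{kj}.$$

This is (2), with the same multipliers.

**(b)⇒(c).** Again put $c_k=C(\alpha_k)$. If $d_{kj}\ge0$, then (10) makes $\alpha_j$ feasible in problem $k$, so $c_j\ge c_k$.

If $d_{kj}>0$, then $J_k(\alpha_j)>J_k(\alpha_k)\ge J_k^*$, so by continuity a neighborhood of $\alpha_j$ is feasible in problem $k$. Since $J_k(\alpha_j)\ge J_k(p_j)>J_k(p_k)$, nonsatiation gives a strategy $\alpha$ in this neighborhood with $c_j>C(\alpha)\ge c_k$. Thus (12) holds, and GARRI follows.

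**(d)⇒(a) and (b).** Take $\mathcal Y=\mathcal A$, $\alpha_k=p_k$ and $\eta_k=I$. By NIAS, this is an explanation. By (2) and $d_{jj}=0$, we have $\widehat C(p_j)=c_j$ for every $j$. Keeping only the $k$th term in (9) therefore gives

$$\widehat C(\alpha)-\widehat C(p_k)\ \ge\ \lambda_k\big(J_k(\alpha)-J_k(p_k)\big)\qquad\text{for every }\alpha. \tag{13}$$

This is (6) with the given multipliers, and it implies (7) with $J_k^*=J_k(p_k)$.

**Properties of the cost.** Since every $\lambda_k$ is positive, the finite maximum (9) inherits continuity, convexity and Blackwell monotonicity from Lemma 2.

If $J_k(\alpha)>J_k(p_k)$, then $\widehat C(\alpha)>\widehat C(p_k)$ by (13). By convexity, $(1-t)\alpha+tp_k$ is then strictly cheaper than $\alpha$ for all $0<t\le1$. Hence $\widehat C$ is nonsatiated, which completes (b).

Every strategy dominates every uninformative one, so all uninformative strategies minimize $\widehat C$. Subtracting this minimum normalizes the cost and affects none of the other properties.

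**Statement (3).** The first dataset in Sec. 5 satisfies NIAS and GARRI, and every solution of (2) for it has $\lambda_{k+1}\ge T\lambda_k$. By (a)⇒(d), the multipliers in (a) obey the same bounds. Since $T>1$, no solution has all multipliers equal to one, so NIAC fails by statement (1). ∎
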